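# Pipelined Plans versus Adaptive Algorithms for Web Service Queries on Independent Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimizer for web service queries picks the best pipelined plan. An execution engine can do much more than follow a plan: it can cache, sample, and choose each call in the light of all earlier responses. We study how much this freedom is worth when the tuples behind the services are present independently, with one known density per service. The queries are Select-Project-Join queries without self-joins, with arbitrary binding patterns, and possibly cyclic. For retrieving the whole join, we show that one greedy plan is optimal among *all* algorithms, up to a factor that depends only on the size of the query.

Our main result concerns queries that ask for $k$ distinct answers, in which case a plan must also decide which data to ignore. For every such query and every attainable $k$, we determine the optimal cost among *stable* algorithms, again up to a factor independent of the data. An algorithm is stable if it finds a fixed fraction of its results again after a small fixed fraction of the data is redrawn. The optimum is attained by truncating the domain of each attribute and running the greedy plan. As a consequence, we obtain a formula for the number of edge queries that a stable algorithm needs to find any fixed subgraph of a large random graph.

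## 1. INTRODUCTION

When data is reachable only through web services, the time to answer a query is governed by the calls that are made. Srivastava, Munagala, Widom, and Motwani [21] formulated the resulting optimization problem. They arranged the services into a pipeline, charged the pipeline for its busiest service, and showed that a greedy algorithm finds the best arrangement.

Their theorem compares plans with other plans. It leaves open how fast a query can be answered by any method. Among their directions for future work were caching and the use of different plans for different tuples. Their plans also compute the entire join, although a client who wants $k$ distinct answers may need very little of it.

EXAMPLE 1.1. *A travel site has long lists of flights, hotels, and tours, and wants one compatible package. There is one service for each two of the lists. It tests a pair of items and accepts with probability $10^{-4}$.*

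*Fixing a compatible flight and hotel and then searching for a tour takes about $10^8$ calls. So does running a pipeline on $10^4$ items from each list. It is far better to take one flight, $10^6$ hotels, and $10^6$ tours. About 100 hotels and 100 tours suit the flight, and the resulting $10^4$ pairs contain one package on average. No service receives more than $10^6$ calls.* □

This example is the problem of finding a triangle in a random graph, whose cost is known [7]. Treating a general query raises three difficulties.

1. An algorithm need not call the services in a fixed order, and one call may serve many partial results.
2. It may decide which results to pursue only after seeing some of the data.
3. The results it pursues may form any set of value combinations, and not just a product of one set per attribute.

We begin with algorithms that retrieve the whole join, where only the first difficulty arises. A second-moment argument shows that every algorithm must pay for the bottleneck found by the greedy algorithm.

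We then turn to $k$ answers. Stability lets us freeze most of the data and fix in advance the results that the algorithm will pursue. The information needed to name part of such a result is nearly a submodular function. The logarithmic rarity of that part is a smaller, supermodular function. Frank's sandwich theorem places a modular function between the two, and a modular function is exactly a choice of one sample size per attribute.

Throughout, tuples are independent, their probabilities are known, and local computation is free. "Constant" means independent of the domain sizes, densities, response times, and $k$. The constants grow exponentially in a polynomial of the query size. After discussing earlier work (Section 2) and defining the model (Section 3), we make the following contributions.

- For the whole join, we prove that the greedy plan is within a constant factor of every algorithm. If each tuple has its own probability, the same holds for a plan that gives each potential result its own fixed order of calls (Section 4).
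- For $k$ distinct answers, we prove that sampling the domains and running the greedy plan is within a constant factor of every stable algorithm (Section 5).
- We show that relational algebra plans with arbitrary built-in predicates are stable enough for this bound to apply with a polylogarithmic loss, when densities are at most $1/2$ (Section 6).
- We solve the subgraph query problem for every fixed graph and stable algorithms. We also observe that the constant-factor bound fails if stability is dropped (Section 7).

## 2. RELATED WORK

### 2.1 Ordering Web Services

Our greedy algorithm is that of [21], restated for arbitrary binding patterns and equijoins. The use of minimum cuts comes from [21], and the exchange argument is of the kind introduced by Lawler [14].

Condon et al. [6] and Deshpande and Hellerstein [8] route tuples along several orderings to maximize throughput. They give efficient algorithms for the cases of no precedence constraints and tree-shaped constraints. The general case is NP-hard [8]. Those results optimize exactly within a class of plans. Ours ignore constant factors but compare plans with general algorithms.

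### 2.2 Queries That Stop Early

Carey and Kossmann [5] place limits on cardinality inside query plans. Ripple joins [12] read their inputs at different rates. Braga et al. [4] choose how much to fetch from each web service in order to obtain $k$ answers. Choosing one size per attribute by optimization is also familiar from [1, 3]. Thus truncating inputs is an old idea. Our contribution is the matching lower bound.

### 2.3 Searching Random Graphs

Conlon, Fox, Grinshpun, and He [7] ask how many edge queries are needed to find a graph $H$ in a large random graph. They settle cliques on at most five vertices and give a general lower bound in terms of matchings. Alweiss et al. [2] improve the upper bound given by degeneracy and nearly match it for a particular graph. Feige et al. [9] study large cliques in a bounded host graph.

Roy Choudhury and Rao [20] recently determined the answer for every fixed clique up to a constant factor. Their result needs no stability assumption, so for cliques it is stronger than ours. We know of no earlier matching bounds for all graphs, or for general queries with projection and binding patterns.

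### 2.4 Techniques

Second-moment estimates governed by the rarest sub-pattern are standard for random graphs [13]. Minima of expected counts over larger patterns also appear in the circuit bounds of Li, Razborov, and Rossman [15]. Marx [17] extracts nearly submodular functions from sets of query results. Lower bounds against stable algorithms are common in random optimization [11], where they are usually proved through overlap gaps. We use the following theorem instead.

THEOREM 2.1 (FRANK [10]). *Let $g$ be supermodular and $h$ submodular on the subsets of a finite set $V$, with $g\le h$ and $g(\emptyset)=h(\emptyset)=0$. Then some $z\in\mathbb R^V$ satisfies $g(T)\le\sum_{v\in T}z_v\le h(T)$ for all $T\subseteq V$.*

## 3. PRELIMINARIES

### 3.1 Queries and Data

A query has a set $V$ of $m$ attributes, a nonempty set $F\subseteq V$ of output attributes, and services $[n]=\{1,\dots,n\}$. Attribute $v$ has a known domain of size $d_v$.

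Service $i$ holds a table over a nonempty set $V_i\subseteq V$. Each possible tuple of that table is present with probability $p_i\in(0,1)$, independently of all other tuples in all tables. A selection is modeled as part of a service, by counting only the tuples that pass it. We write $G$ for the whole database.

Each service has one or more *methods*, and there are $q$ methods in all. A method $a$ of service $i$ has bound attributes $X_a\subseteq V_i$ and a response time $c_a>0$. The call $(a,b)$, where $b$ gives values to $X_a$, returns all tuples of the table that agree with $b$.

An *assignment* $t$ gives a value to every attribute, and $t_T$ is its restriction to $T\subseteq V$. For $S\subseteq[n]$, the *$S$-tuples* of $t$ are the tuples $t_{V_i}$ for $i\in S$, each in its own table. If all $n$ tuples are present, then $t$ is a *witness* and $t_F$ is its *answer*.

### 3.2 Algorithms and Their Cost

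An algorithm may be randomized and adaptive, with unlimited memory and computation. Parallel calls are listed in the order in which they are issued. Its bottleneck cost is

$$\mathrm{cost}(A)=\max_a\; c_a\cdot\mathbb E[\text{number of calls to }a].$$

The expected sum of all response times is at most $q$ times this quantity. Our bounds therefore apply to sequential and parallel execution alike.

A witness is *retrieved* when calls have returned all its tuples. An algorithm that never gives a false answer must retrieve a witness for each answer, since every unseen tuple could be absent.

### 3.3 Sampled Plans

Let $x$ be a real vector of sample sizes, with $1\le x_v\le d_v$. For $T\subseteq V$ and $S\subseteq[n]$, define

$$p(T,S)=\prod_{i\in S:\,V_i\subseteq T}p_i,\qquad R_x(T,S)=p(T,S)\prod_{v\in T}x_v.$$

We omit $S$ when $S=[n]$. For integer $x$, the *sample* consists of the first $x_v$ values of each domain. Then $R_x(T,S)$ is the expected number of sampled value combinations on $T$ that pass every service of $S$ lying within $T$.

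A *route* is a sequence of methods, one for each service. Its *steps* are the pairs $(a,S)$, where $S$ is the set of services that precede method $a$. Put

$$L_x(a,S)=\min_{X_a\subseteq T\subseteq V}R_x(T,S),\qquad B(x)=\min_{\text{routes}}\ \max_{\text{steps }(a,S)}c_aL_x(a,S).$$

DEFINITION 3.1 (SAMPLED PLAN). *For integer $x$, take a route attaining $B(x)$. At step $(a,S)$, take a set $T$ attaining $L_x(a,S)$. Join the sampled domains of $T$ with the tuples received from those services of $S$ that lie within $T$. Call $a$ on each binding that occurs in this join.* □

By induction on the steps, the plan retrieves every witness in the sample. Its cost is at most $B(x)$. All its operators are joins and projections, so it can be pipelined. The route is found as follows.

```
Algorithm Greedy(x)
1. S ← ∅
2. while S ≠ [n]
3.     among methods of services outside S, choose a minimizing c_a · L_x(a,S)
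4.     append a to the route and add its service to S
```

LEMMA 3.2. *Greedy attains $B(x)$. Moreover, there is a set $S^*\ne[n]$ such that $c_aL_x(a,S^*)\ge B(x)$ for every method $a$ of a service outside $S^*$.*

PROOF. Let $S^*$ be the value of $S$ when the minimum in line 3 is largest, and call that minimum $B'$. In any route, the first step $(a,S)$ whose service is outside $S^*$ has $S\subseteq S^*$. Since $L_x(a,S)$ does not increase as $S$ grows, $c_aL_x(a,S)\ge c_aL_x(a,S^*)\ge B'$. Hence $B(x)=B'$. □

Computing $L_x$ amounts to choosing services for profits $\log(1/p_i)$ while paying $\log x_v$ for their attributes. This is a minimum cut problem, so Greedy takes polynomial time.

We will use one calculation several times. Suppose that $t$ and $t'$ agree exactly on $T$. They share the tuple of service $i$ precisely when $V_i\subseteq T$. Hence

$$\Pr[\text{the $S$-tuples of both are present}]=p(V,S)^2/p(T,S).\tag{1}$$

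Summing over the ordered pairs in the sample that agree exactly on $T$ gives

$$\mathbb E[\text{number of these pairs with all $S$-tuples present}]\le R_x(V,S)^2/R_x(T,S).\tag{2}$$

## 4. RETRIEVING THE WHOLE JOIN

This section places no restriction on the algorithm. Write $G[t,S]$ for $G$ with the $S$-tuples of $t$ inserted, and $G[t]$ for $G[t,[n]]$. By independence, $G[t,S]$ is distributed as $G$ conditioned on the presence of those tuples.

LEMMA 4.1. *Fix $G$ and the random bits of the algorithm. Suppose that, in the run on $G[t]$, the first call to return a tuple of $t$ from a service outside $S$ uses method $a$. Then the run on $G[t,S]$ makes the call $(a,t_{X_a})$.*

PROOF. The two databases differ only in tuples of $t$ outside $S$. These tuples are present in $G[t]$ and no earlier call returned them, so no earlier call matched them. The two runs therefore receive identical responses until this call is issued. □

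### 4.1 Uniform Tables

The plan with $x=d$ retrieves every witness at cost at most $B(d)$. The expected number of witnesses is $R_d(V)$.

THEOREM 4.2. *Every algorithm that retrieves at least $\delta R_d(V)$ witnesses in expectation has cost at least $\delta^2B(d)/(2^mq^2)$.*

PROOF. Take $S^*$ from Lemma 3.2 with $x=d$. Charge each retrieved witness to the first method that returned one of its tuples outside $S^*$. Some method $a$ is charged at least $\delta R_d(V)/q$ in expectation.

Let $f_b$ indicate that the call $(a,b)$ is made. Let $Z_b$ count the assignments with $t_{X_a}=b$ whose $S^*$-tuples are present. By Lemma 4.1, for $b=t_{X_a}$,

$$\Pr[t\text{ is charged to }a]\le p(V)\Pr[f_b=1\mid\text{the $S^*$-tuples of $t$ are present}].$$

Multiply by $p(V,S^*)/p(V)$ and sum over $t$. With $E=R_d(V,S^*)$, this gives

$$\sum_b\mathbb E[f_bZ_b]\ge\delta E/q.$$

By (2), $\sum_b\mathbb E[Z_b^2]\le2^mE^2/L_d(a,S^*)$. The Cauchy–Schwarz inequality now yields

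$$\sum_b\mathbb E[f_b]\ge\frac{\delta^2L_d(a,S^*)}{2^mq^2}.$$

Multiply by $c_a$ and apply Lemma 3.2. □

To recover the setting of [21], let each service have one method, and let each attribute be produced by exactly one service, with acyclic dependencies. The input table is the only service with no bound attributes, and its response time is negligible. Give every domain a large size $D$. Put $p_i=s_i/D^{|V_i\setminus X_a|}$, where $a$ is the method of service $i$ and $s_i$ is its selectivity.

Then $R_d(T,S)$ contains a factor $D$ for each attribute of $T$ whose producer is not counted in $p(T,S)$. For large $D$, the optimal route therefore respects the dependencies. Moreover, $L_d(a,S)$ is the least product of selectivities over sets $P\subseteq S$ that contain the prerequisites of $a$ and are closed under prerequisites.

Choose a largest minimizer $P_i$ for each service $i$. If $i\in P_j$, then $P_i\cap P_j$ is eligible for $i$. It follows that $P_i\cup P_j$ is at least as good as $P_j$ for $j$, and so $P_i\subseteq P_j$. These sets are thus the predecessor sets of a DAG plan. Hence $B(d)$ is the optimum of [21] times the expected input size. Theorem 4.2 shows that, on independent data, caching and adaptive routing together improve that optimum by at most a constant factor.

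### 4.2 Skewed Tables

In this subsection only, each tuple may have its own probability in $[0,1]$. Different assignments may then need different routes.

DEFINITION 4.3 (ROUTED PLAN). *A routed plan is a fixed set $\Omega$ of assignments with a fixed route for each. For every $t\in\Omega$, it makes the calls $(a,t_{X_a})$ along the route of $t$, stopping as soon as a tuple of $t$ is found to be absent. Identical calls are made only once.* □

A routed plan retrieves every witness in $\Omega$. To bound its calls, we show that small configurations which make an event likely cannot together be much more likely than the event.

LEMMA 4.4. *Let $f$ be a $[0,1]$-valued function of independent bits. Let $\mathcal U$ be a family of sets of at most $n$ bits, such that $\mathbb E[f\mid\text{all bits of $U$ are }1]\ge\varepsilon$ for each $U\in\mathcal U$. Then*

$$\Pr[\text{some }U\in\mathcal U\text{ has all its bits equal to }1]\le2^n\,\mathbb E[f]/\varepsilon^2.$$

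PROOF. We use the standard orthogonal decomposition $f=\sum_Jf_J$, indexed by sets of bits [19, Chapter 8]. It satisfies $\sum_J\mathbb E[f_J^2]=\mathbb E[f^2]$, and the conditional expectation of $f$ given the bits of $U$ is $\sum_{J\subseteq U}f_J$. Whenever all bits of some $U\in\mathcal U$ equal 1,

$$\varepsilon^2\le\Big(\sum_{J\subseteq U}f_J\Big)^2\le2^n\sum_{\text{all }J}f_J^2.$$

The right side has expectation $2^n\mathbb E[f^2]\le2^n\mathbb E[f]$. Markov's inequality finishes the proof. □

THEOREM 4.5. *Let tuples be independent with arbitrary probabilities, let $A$ be any algorithm, and let $u>0$. Let $\Omega$ be a set of possible witnesses, each of which $A$ retrieves with probability at least $u$ conditioned on its being a witness. Then there is a routed plan on $\Omega$ that makes each call with probability at most $2^n(q/u)^2$ times the probability that $A$ makes it.*

PROOF. We build the route of $t\in\Omega$ step by step. Let $S\ne[n]$ be the services placed so far. With probability at least $u$, the run on $G[t]$ receives a tuple of $t$ outside $S$. So some method $a$ delivers the first such tuple with probability at least $u/q$. Append this method. By Lemma 4.1,

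$$\Pr[A\text{ calls }(a,t_{X_a})\mid\text{the $S$-tuples of $t$ are present}]\ge u/q.$$

Now fix a call $(a,b)$. Let $f(G)$ be the probability, over its random bits, that $A$ makes this call. For each $t\in\Omega$ with $t_{X_a}=b$ whose route has a step $(a,S)$, put the set of $S$-tuples of $t$ into $\mathcal U$. The routed plan makes the call exactly when some member of $\mathcal U$ is entirely present. Apply Lemma 4.4 with $\varepsilon=u/q$. □

If $A$ always retrieves the whole join, we may take $u=1$ and let $\Omega$ contain all possible witnesses. Fixed routes then match $A$ within a factor $2^nq^2$, on every method at once.

## 5. RETRIEVING $k$ ANSWERS

We return to one density per service. An algorithm now *reports* at most $k$ retrieved witnesses with distinct answers, where $k\ge1$.

DEFINITION 5.1 (STABILITY). *Let $\eta,\delta\in(0,1]$. Form $G'$ from $G$ by selecting each possible tuple independently with probability $\eta$ and drawing its presence afresh. Run the algorithm on $G$ and on $G'$. The runs share a designated part of their random bits, possibly all of them, and draw the rest independently. The algorithm is $(\eta,\delta)$-stable for $k$ if, in expectation, at least $\delta k$ witnesses are reported in the first run and retrieved in the second.* □

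The second run need not report these witnesses. The definition places no limit on computation, memory, or rounds of adaptivity.

### 5.1 Choosing the Sample

Put $k_T=k$ if $F\subseteq T$, and $k_T=1$ otherwise. Any $k$ witnesses with distinct answers have at least $k_T$ distinct restrictions to $T$. This suggests the following condition on the sample.

DEFINITION 5.2. *A vector $x$ with $1\le x_v\le d_v$ is* feasible *if $R_x(T)\ge k_T$ for all $T\subseteq V$. Define*

$$\mathrm{OPT}(k)=\min\{B(x):x\text{ is feasible}\}.$$

*With $\lambda=2^{m+5}$, we call $k$* attainable *if $R_d(T)\ge\lambda k_T$ for all nonempty $T$.* □

Attainability is necessary up to the constant $\lambda$. Indeed, by Markov's inequality, the database has $k$ answers with probability at most $R_d(T)/k_T$.

THEOREM 5.3. *Suppose that $k$ is attainable.*

*(a) Some sampled plan of cost at most $(2\lambda)^m\,\mathrm{OPT}(k)$ reports $k$ answers with probability at least $3/4$. It is $(\eta,1/2)$-stable for every $\eta\le1/(3n)$.*

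*(b) Every algorithm that is $(\eta,\delta)$-stable for $k$ has cost at least*

$$\mathrm{OPT}(k)\big/K^{m^3+2m^2+4},\qquad\text{where }K=\frac{4^{m+n+1}q}{\eta^n\delta}.$$

For fixed $\eta\le1/(3n)$ and $\delta\le1/2$, the best stable cost is therefore $\Theta(\mathrm{OPT}(k))$. For a fixed query, the loss in (b) is polynomial in $1/\eta$ and $1/\delta$. So if the parameters are polynomial in a scale $N$, even $\eta,\delta=N^{-o(1)}$ suffice to determine the exponent of the cost.

PROOF OF (a). Let $x$ attain $\mathrm{OPT}(k)$, and put $y_v=\min(d_v,\lceil\lambda x_v\rceil)$. Then $x\le y\le2\lambda x$, so $B(y)\le(2\lambda)^mB(x)$.

For nonempty $T$ we have $R_y(T)\ge\lambda k_T$. If $y=d$ on $T$, this is attainability. Otherwise some coordinate in $T$ has grown by a factor of at least $\lambda$.

Let $Z$ count the witnesses in the sample $y$, and let $E=R_y(V)$ be its mean. Let $Y$ count the ordered pairs of these witnesses with the same answer, including equal pairs. Assignments that agree nowhere are independent, so (2) gives

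$$\mathrm{Var}\,Z\le\sum_{T\ne\emptyset}\frac{E^2}{R_y(T)}\le\frac{E^2}{32},\qquad\mathbb E[Y]\le\sum_{T\supseteq F}\frac{E^2}{R_y(T)}\le\frac{E^2}{32k}.$$

By the inequalities of Chebyshev and Markov, with probability at least $3/4$ both $Z\ge E/2$ and $Y\le E^2/(4k)$. By Cauchy–Schwarz, there are then at least $Z^2/Y\ge k$ distinct answers.

The plan reports witnesses from the sample. Each is retrieved again if none of its $n$ tuples is redrawn. This has probability $(1-\eta)^n\ge2/3$, independently of the first run. □

### 5.2 Fixing the Candidates in Advance

For a distribution $\mu$ on assignments, let $\mu(t_T)$ be the total mass of the assignments that agree with $t$ on $T$. We first replace a stable algorithm by a routed plan whose candidates are well spread.

LEMMA 5.4. *Let $A$ be $(\eta,\delta)$-stable for $k$, with cost $C$. Then there are a distribution $\mu$ with support $\Omega$, and a routed plan on $\Omega$ of cost at most $K^3C$, such that*

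$$\mu(t_T)\le K\,p(T)/k_T\qquad\text{for all }t\in\Omega\text{ and }T\subseteq V.\tag{3}$$

PROOF. Call a possible tuple *hidden* if it is selected for redrawing. Let $\omega$ record the shared random bits, the set of hidden tuples, and the presence of every other tuple. Given $\omega$, the two runs are independent and identically distributed. The hidden tuples remain independent, with their original probabilities.

Let $o_t(\omega)$ and $u_t(\omega)$ be the conditional probabilities that the run on $G[t]$ reports $t$ and retrieves $t$, respectively. Neither depends on what $\omega$ says about the $n$ tuples of $t$, since these are inserted anyway.

The event that $t$ is a witness in both $G$ and $G'$ has probability at most $p(V)$. It is independent of the runs on $G[t]$ and $G'[t]$. Stability and the limit of $k$ reports therefore give

$$p(V)\sum_t\mathbb E[o_tu_t]\ge\delta k,\qquad p(V)\sum_t\mathbb E[o_t]\le k.$$

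Terms with $u_t<\delta/2$ contribute at most $\delta k/2$ to the first sum. Hence

$$p(V)\sum_t\mathbb E\big[o_t\,\mathbf 1\{u_t\ge\delta/2\}\big]\ge\delta k/2.$$

Define $w_\omega(t)=p(V)o_t(\omega)$ if $u_t(\omega)\ge\delta/2$ and all tuples of $t$ are hidden. Otherwise put $w_\omega(t)=0$. When it is nonzero, $w_\omega(t)$ is the probability, given $\omega$, that the run on $G$ reports $t$. Thus the total mass $|w_\omega|$ is at most $k$.

All tuples of $t$ are hidden with probability $\eta^n$, independently of $o_t$ and $u_t$. With $\gamma=\eta^n\delta/4$, we obtain $\mathbb E|w_\omega|\ge2\gamma k$. It follows that $|w_\omega|\ge\gamma k$ with probability at least $\gamma$.

The expected sum of the response times of $A$ is at most $qC$. We can therefore fix an $\omega$ for which $|w_\omega|\ge\gamma k$ and the conditional expectation of that sum is at most $qC/\gamma$. Let $\mu=w_\omega/|w_\omega|$.

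To prove (3), fix $t\in\Omega$ and $T$. A witness agreeing with $t$ on $T$ can be reported only if the tuples of $t$ within $T$ are present. These tuples are hidden, so this has conditional probability $p(T)$. In any run, at most $k/k_T$ such witnesses are reported. Therefore

$$\mu(t_T)\le\frac{p(T)\,k/k_T}{\gamma k}\le\frac{K\,p(T)}{k_T}.$$

Finally, apply Theorem 4.5 to the database conditioned on $\omega$, with $u=\delta/2$. The resulting routed plan has conditional cost at most

$$2^n(2q/\delta)^2\,qC/\gamma\le K^3C.$$

Its calls depend only on tuples of assignments in $\Omega$, and all of these are hidden. Its unconditional cost is therefore the same. □

### 5.3 From Candidates to a Sample

The set $\Omega$ may be very irregular. We show that one typical member of it carries enough information to choose all the sample sizes.

LEMMA 5.5. *Suppose that $k$ is attainable, that $\mu$ satisfies (3), and that a routed plan on its support has cost $W$. Then $\mathrm{OPT}(k)\le K^{m^3+2m^2+1}W$.*

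PROOF. Put $\theta_a=c_a/(KW)$.

CLAIM 5.6. *Some $t\in\Omega$ has the following three properties.*

*(i) For every step $(a,S)$ of its route, some $T\supseteq X_a$ has $\mu(t_T)>\theta_a\,p(T,S)$.*

*(ii) For all $T,T'\subseteq V$, we have $\mu(t_T)\,\mu(t_{T'})\le K\,\mu(t_{T\cup T'})\,\mu(t_{T\cap T'})$.*

*(iii) For every attribute $v$, we have $\mu(t_{\{v\}})\ge1/(Kd_v)$.*

PROOF. We draw $t$ from $\mu$ and bound the probability of each failure.

For (i), fix $(a,S)$. Let $\mathcal B_b$ be the set of $t\in\Omega$ with $t_{X_a}=b$ whose route contains this step and which violate (i) there. Define a function of the random database by

$$Z_b=\sum_{t\in\mathcal B_b}\mu(t)\,\frac{\mathbf 1\{\text{the $S$-tuples of $t$ are present}\}}{p(V,S)}.$$

Then $\mathbb E[Z_b]=\mu(\mathcal B_b)$. Any two members of $\mathcal B_b$ agree on a superset of $X_a$. So (1) and the violation of (i) give

$$\mathbb E[Z_b^2]\le\sum_{t\in\mathcal B_b}\mu(t)\sum_{T\supseteq X_a}\frac{\mu(t_T)}{p(T,S)}\le2^m\theta_a\,\mu(\mathcal B_b).$$

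By Cauchy–Schwarz, $\Pr[Z_b>0]\ge\mu(\mathcal B_b)/(2^m\theta_a)$. Whenever $Z_b>0$, the routed plan calls $(a,b)$. It makes at most $W/c_a$ calls to $a$ in expectation, so

$$\sum_b\mu(\mathcal B_b)\le2^m\theta_aW/c_a=2^m/K.$$

There are at most $q2^n$ pairs $(a,S)$. Hence (i) fails with probability at most $q2^{m+n}/K$.

For (ii), fix $T$ and $T'$. Summing over the restrictions $y$ to $T\cup T'$ that have positive mass,

$$\mathbb E_{t\sim\mu}\,\frac{\mu(t_T)\,\mu(t_{T'})}{\mu(t_{T\cup T'})\,\mu(t_{T\cap T'})}=\sum_y\frac{\mu(y_T)\,\mu(y_{T'})}{\mu(y_{T\cap T'})}\le1.$$

The inequality holds because the terms with a given restriction to $T\cap T'$ add up to at most the mass of that restriction. By Markov's inequality and a union bound, (ii) fails with probability at most $4^m/K$.

For (iii), the values of $v$ with mass below $1/(Kd_v)$ have total mass at most $1/K$. Thus (iii) fails with probability at most $m/K$.

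By the choice of $K$, the three bounds sum to less than 1. □

Fix such a $t$, and define

$$g(T)=\log\frac{k_T}{p(T)},\qquad h(T)=\log\frac1{\mu(t_T)}+|T|\,(m-|T|+1)\log K,$$

with natural logarithms. Both functions vanish on the empty set, and (3) gives $g\le h$.

The function $g$ is a nonnegative combination of the indicators of $V_i\subseteq T$ and of $F\subseteq T$. It is therefore supermodular.

The function $h$ is submodular. For nested $T,T'$ there is nothing to check. Otherwise, by (ii), its first term violates the submodular inequality by at most $\log K$. Its second term satisfies that inequality with slack $2\,|T\setminus T'|\,|T'\setminus T|\log K$.

Take $z$ from Theorem 2.1 and put $y_v=e^{z_v}$. The lower half of the sandwich gives

$$y_v\ge1\quad\text{and}\quad R_y(T)\ge k_T\qquad\text{for all }v\text{ and }T.\tag{4}$$

The upper half gives $\prod_{v\in T}y_v\le K^{m^2}/\mu(t_T)$. By (i), every step $(a,S)$ of the route of $t$ then has a set $T\supseteq X_a$ with

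$$c_aR_y(T,S)\le K^{m^2}c_a/\theta_a=K^{m^2+1}W.\tag{5}$$

It remains to respect the domain sizes. By (iii), $y_v\le e^{h(\{v\})}\le K^{m+1}d_v$. Put

$$x_v=\min\big(d_v,\;K^{m(m+1)}y_v\big).$$

Then $1\le x_v\le d_v$ and $x_v\ge y_v/K^{m+1}$.

We check feasibility on each $T$. If $x=d$ on $T$, it follows from attainability, or is trivial when $T$ is empty. Otherwise one coordinate in $T$ exceeds that of $y$ by the factor $K^{m(m+1)}$, and each other coordinate is smaller by at most $K^{m+1}$. Then $R_x(T)\ge R_y(T)\ge k_T$ by (4).

Finally, $R_x(T,S)\le K^{m^2(m+1)}R_y(T,S)$. By (5), the route of $t$ shows that $B(x)\le K^{m^3+2m^2+1}W$. □

Lemmas 5.4 and 5.5 together prove Theorem 5.3(b).

### 5.4 Computing the Sample

Once the route and the sets $T$ at its steps are fixed, minimizing the cost over feasible $x$ is a linear program in the variables $\log x_v$. For a fixed query, $\mathrm{OPT}(k)$ is thus found by solving a constant number of linear programs. When the query is part of the input, choosing the sample is harder than choosing the route.

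PROPOSITION 5.7. *Suppose that services may have several methods and that numbers are written in binary. For every fixed $c$, it is NP-hard to approximate $\mathrm{OPT}(k)$ within a factor $2^{n^c}$.*

PROOF. Take a 3-CNF formula with $r$ variables. Create one attribute for each of the $2r$ literals, with domain size $D\ge2^n\lambda$. Each complementary pair gets a service that binds both attributes and has response time $1/D$. Each clause gets a service on its literals, with one method of response time 1 binding each single literal. Let all densities be $1/2$, and put $F=V$ and $k=D^r$.

If the formula is satisfiable, give size $2^n$ to true literals and size $D$ to false ones. This vector is feasible and has $B(x)\le2^n$.

Otherwise, let $x$ be feasible and put $\tau=2^nB(x)$. Since $L_x(a,S)\ge2^{-n}\prod_{v\in X_a}x_v$, each complementary pair has product at most $\tau D$, and each clause has a literal of size at most $\tau$. Two of these literals must be complementary. Hence $D^r\le\prod_vx_v\le\tau^2(\tau D)^{r-1}$, so $\tau\ge D^{1/(r+1)}$. A value of $D$ with polynomially many bits gives the required gap. □

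## 6. PLANS WITH NEGATION AND BUILT-IN PREDICATES

Consider a plan with a fixed number of rounds. In each round, its bindings are computed by fixed relational algebra expressions over the earlier responses. The expressions may use difference, and arbitrary built-in relations such as orders and hash functions.

For such a plan, the event that a given witness is retrieved is computed by an AND/OR/NOT circuit of constant depth and polynomial size. The inputs of the circuit are the indicators of the possible tuples. We show that this implies stability, however the reported witnesses are selected.

PROPOSITION 6.1. *Let all $p_i\le1/2$, and let $M\ge2$ be at least the number of assignments. Suppose that $A$ reports $k$ answers with probability at least $1/2$. Suppose also that, for each value of its random bits and each $t$, the retrieval of $t$ is computed by a circuit of depth $\Delta$ and size at most $M$. Then $A$ is $(\eta,3/16)$-stable for some $\eta\ge(2\log_2M)^{-O(\Delta)}$.*

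PROOF. We use two published facts. First, leave each input of such a circuit free with probability $\rho=10^{-\Delta}s^{1-\Delta}$ and fix the others uniformly. Then the restricted function has degree above $s$ with probability at most $M2^{-s}$ [16]. Second, a Boolean function of degree at most $s$ has a decision tree of depth at most $\ell=s^{O(1)}$ [18].

Let the runs share all random bits. Write the indicator of each tuple of service $i$ as the product of a fair bit and a bit of mean $2p_i$. Fix the bits of the second kind, and restrict the fair bits as above with $s=\lceil2\log_2M\rceil+3$. With probability at least $7/8$, every retrieval function then has a decision tree of depth at most $\ell$.

Toss the free bits to obtain $G$. Put $\eta=\rho/(4\ell)$. To obtain $G'$, toss each free bit of service $i$ again with probability $2\eta(1-p_i)/\rho$, which is at most $1/(2\ell)$. Different tuples are independent, and each has marginal $p_i$ in both databases. Each lies in $G$ but not in $G'$ with probability $\eta p_i(1-p_i)$. So $(G,G')$ has the distribution in Definition 5.1.

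With probability at least $3/8$, all the trees have depth at most $\ell$ and $A$ reports $k$ witnesses on $G$. For each of these witnesses, no bit on its decision path is tossed again with probability at least $1/2$. In that case it is retrieved on $G'$. □

By Theorem 5.3(b), for a fixed query and attainable $k$, no such relational algebra plan improves on $\mathrm{OPT}(k)$ by more than a factor polylogarithmic in the domain sizes.

## 7. SUBGRAPH QUERIES

Let $H$ be a fixed graph on vertex set $V$, with $n\ge1$ edges and no isolated vertices. For $z\in\mathbb R^V$, write $z(T)=\sum_{v\in T}z_v$. Let $e(T)$ count the edges inside $T$. Given an ordering $e_1,\dots,e_n$ of the edges, let $e_{<j}(T)$ count those inside $T$ that precede $e_j$. Define

$$\beta(H)=\min_{z:\ z(T)\ge e(T)\ \forall T}\ \ \min_{e_1,\dots,e_n}\ \ \max_j\ \ \min_{T\supseteq e_j}\big(z(T)-e_{<j}(T)\big).$$

This is the least value of finitely many rational linear programs, so it is a computable rational number.

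COROLLARY 7.1. *Let $p\le1/2$, and let $N$ be sufficiently large in terms of $H$ and $p$. The implied constants below depend only on $H$.*

*(a) A copy of $H$ in $G(N,p)$ can be found with probability at least $1/2$ using $O(p^{-\beta(H)})$ edge queries in $n$ rounds.*

*(b) Suppose that an algorithm reports at most one copy, all of whose edges it has queried. Suppose that, with probability at least $\delta$, it reports a copy and then finds all the edges of that copy again when it is rerun with each vertex pair redrawn with probability $\eta$. Then it makes at least $(\eta\delta/2)^{O(1)}p^{-\beta(H)}$ queries in expectation.*

PROOF. Create an attribute for each vertex of $H$. For each edge, create a service of density $p$ with one method, which binds both endpoints and takes unit time. Put $F=V$. For large domains, the substitution $x_v=p^{-z_v}$ gives $\mathrm{OPT}(1)=p^{-\beta(H)}$.

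For (a), use disjoint sets of host vertices as domains and apply Theorem 5.3(a). Stop the plan if it exceeds four times its expected number of calls.

For (b), let every domain be the vertex set of the host. Using shared random bits, color each host vertex by a uniformly random element of $V$. Answer a query whose colors are adjacent in $H$ by calling the corresponding service. Simulate all other pairs with random bits. Shared bits decide which of these pairs are redrawn and give the values of those that are not, while private bits give the values of the redrawn ones.

The two simulated graphs have the required joint distribution, independently of the coloring. With probability $m^{-m}$, every vertex of the reported copy receives its own color, and the copy is then a witness. This gives an $(\eta,\delta m^{-m})$-stable algorithm, to which Theorem 5.3(b) applies. □

EXAMPLE 7.2. *For the triangle of Example 1.1, take $z=(0,3/2,3/2)$ and query the two edges at the first vertex before the third edge. The first two steps have exponent $3/2$. The last, with $T=V$, has exponent $3-2=1$. This gives $O(p^{-3/2})$ queries, matching the lower bound of [7].* □

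The corollary also shows that Theorem 5.3(b) needs some hypothesis. Let $H$ be a triangle with a new common neighbor added for each pair of its vertices. Alweiss et al. [2] prove that, as $p\to0$, unrestricted algorithms need $p^{-2+o(1)}$ queries to find $H$, and yet that $o(p^{-2})$ queries suffice. By part (a), the first fact forces $\beta(H)\ge2$. By the second, an unrestricted algorithm beats $p^{-\beta(H)}$ by an unbounded factor. A constant-factor bound therefore cannot hold for all algorithms.

## 8. CONCLUSIONS

On independent data with one density per service, the greedy pipeline of [21] is within a constant factor of every algorithm that computes the join. When only $k$ distinct answers are wanted, one further decision, a sample size for each attribute, brings it within a constant factor of every stable algorithm. Several questions remain open.

- We have not proved the lower bound for $k$ answers against unstable algorithms. Section 7 rules out a constant-factor version, but $\mathrm{OPT}(k)$ may still give the correct exponent for all algorithms.
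- Our constants are large, and their true dependence on the size of the query is unknown.
- Theorem 4.5 allows skew but requires independence between tuples. It would be useful to know which correlations let an adaptive algorithm gain a polynomial factor over every routed plan.

## 9. REFERENCES

[1] F. Afrati and J. Ullman. Optimizing joins in a map-reduce environment. In *Proc. EDBT*, 2010.

[2] R. Alweiss, C. Ben Hamida, X. He, and A. Moreira. On the subgraph query problem. arXiv:1911.04413.

[3] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM J. Computing*, 42(4), 2013.

[4] D. Braga, S. Ceri, F. Daniel, and D. Martinenghi. Optimization of multi-domain queries on the web. *Proc. VLDB Endowment*, 1(1), 2008.

[5] M. Carey and D. Kossmann. On saying "Enough already!" in SQL. In *Proc. ACM SIGMOD*, 1997.

[6] A. Condon, A. Deshpande, L. Hellerstein, and N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. *ACM Trans. Algorithms*, 5(2), 2009.

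[7] D. Conlon, J. Fox, A. Grinshpun, and X. He. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726.

[8] A. Deshpande and L. Hellerstein. Parallel pipelined filter ordering with precedence constraints. *ACM Trans. Algorithms*, 8(4), 2012.

[9] U. Feige, D. Gamarnik, J. Neeman, M. Rácz, and P. Tetali. Finding cliques using few probes. *Random Structures & Algorithms*, 56(1), 2020.

[10] A. Frank. An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics*, 16, 1982.

[11] D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS*, 118(41), 2021.

[12] P. Haas and J. Hellerstein. Ripple joins for online aggregation. In *Proc. ACM SIGMOD*, 1999.

[13] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[14] E. Lawler. Optimal sequencing of a single machine subject to precedence constraints. *Management Science*, 19(5), 1973.

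[15] Y. Li, A. Razborov, and B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM J. Computing*, 46(3), 2017.

[16] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40(3), 1993.

[17] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 60(6), 2013.

[18] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] H. Roy Choudhury and V. Rao. The cost of a clique. arXiv:2612.33736, 2026.

[21] U. Srivastava, K. Munagala, J. Widom, and R. Motwani. Query optimization over web services. In *Proc. VLDB*, 2006.
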